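\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Separation of Invariant Subspaces and Schur Bases of Matrices with Different Gohberg-Kaashoek Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the infimum of the distances between the invariant subspace lattices of two complex $n\times n$ matrices with different Gohberg-Kaashoek numbers is at least $1/\sqrt n$ and, for large $n$, at most $1.1/\sqrt n$. For a derogatory and a nonderogatory matrix we find its exact asymptotics, as well as that of the one-sided distance between their Schur bases. For the one-sided distance between lattices we find the best bound in terms of the number of distinct eigenvalues.
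\end{abstract}

\begin{keyword}
invariant subspaces \sep gaps \sep Gohberg-Kaashoek numbers \sep Schur decomposition \sep coverings of the sphere
\end{keyword}

\end{frontmatter}

\section{Introduction}

Minenkova, Nitch-Griffin and Olshevsky \cite{MNO,MNO2} relate the forward stability of the Schur decomposition to the Gohberg-Kaashoek (GK) numbers. They explain its failure by a separation theorem \cite[Proposition 6.1]{MNO}: matrices with different GK numbers cannot have arbitrarily close lattices of invariant subspaces. To our knowledge, the order of this separation has not been determined.

We first state the known facts. All matrices are complex, and $\|\cdot\|$ is the Euclidean or the spectral norm.

\subsection{Gohberg-Kaashoek Numbers}

For $\lambda\in\sigma(A)$, let $m_1(A,\lambda)\ge m_2(A,\lambda)\ge\dots$ be the sizes of the Jordan blocks of $A\in\C^{n\times n}$ at $\lambda$, followed by zeros. The \textit{GK numbers} \cite{GK78} and their partial sums are
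$$m_i(A)=\sum_{\lambda\in\sigma(A)}m_i(A,\lambda),\qquad M_j(A)=m_1(A)+\dots+m_j(A),\qquad 1\le i,j\le n.$$
The matrix is \textit{nonderogatory} if $m_1(A)=n$ and \textit{derogatory} otherwise. Under a small perturbation the partial sums can only grow.

\begin{proposition}[see \cite{DBT80,MP80}]\label{semi}
Every $A_0$ has a neighborhood in which $M_j(A)\ge M_j(A_0)$ for all $j$.
\end{proposition}

\subsection{Separation of Invariant Subspaces}

Let $\theta(\M,\N)=\|P_\M-P_\N\|$ be the gap between two subspaces, where $P_\M$ is the orthogonal projector onto $\M$. Let $\Inv A$ be the lattice of invariant subspaces of $A$. The one-sided and the Hausdorff distances between two lattices are
$$d_0(A_0,A)=\max_{\M\in\Inv A_0}\ \min_{\N\in\Inv A}\theta(\M,\N),\qquad d(A_0,A)=\max\{d_0(A_0,A),d_0(A,A_0)\}.$$
We call a unitary $U$ a \textit{Schur basis} of $A$ if $U^*AU$ is upper triangular, and put
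$$u(A_0,A)=\max_{U_0}\ \min_{U}\|U-U_0\|,$$
where $U_0$ and $U$ run over the Schur bases of $A_0$ and of $A$.

For $n\ge2$, let $c_n$ be the infimum of $d(A_0,A)$ over all $n\times n$ pairs with different GK numbers. Let $g_n$ and $u_n$ be the infima of $d(A_0,A)$ and $u(A_0,A)$ over all derogatory $A_0$ and nonderogatory $A$. Clearly $c_n\le g_n$. Gohberg and Rodman proved that $g_n>0$ (see \cite{GR86} and \cite[Chapter 16]{GLR86}), and Olshevsky settled the general case.

\begin{proposition}[see \cite{O89}]\label{olsh}
We have $c_n>0$ for every $n\ge 2$.
\end{proposition}

In the simplest case the separation is large.

\begin{example}\label{ex}
For $\varepsilon>0$ let
$$A_0=\begin{bmatrix}0&0\\0&0\end{bmatrix}\quad\text{and}\quad A=\begin{bmatrix}0&0\\0&\varepsilon\end{bmatrix}.$$
\end{example}

All lines are invariant for $A_0$, while only the two axes are invariant for $A$. Hence $d_0(A_0,A)=d(A_0,A)=1/\sqrt2$. One may expect a separation of this size in every dimension, because $d$ compares the invariant subspaces of all dimensions at once.

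\begin{question}\label{q}
Is $c_n$ bounded below by an absolute positive constant? If not, how far must the invariant subspaces and the Schur bases move when the GK numbers change?
\end{question}

\subsubsection{Lower Bounds}

Our first result is a quantitative counterpart of Proposition~\ref{semi}. It does not require the matrices to be close.

\begin{theorem}[Stability of the GK Numbers]\label{main1}
For all $A_0,A\in\C^{n\times n}$ and all $j$,
$$M_j(A_0)\ge\bigl(1-d_0(A_0,A)^2\bigr)\,M_j(A).$$
\end{theorem}

Example~\ref{ex} gives equality for $j=1$. The next theorem finds the exact threshold below which no partial sum can drop.

\begin{theorem}[Sharp Threshold]\label{main2}
Let $A$ have $s$ distinct eigenvalues, and let $M_j(A_0)<M_j(A)$ for some $j$. Then
\begin{equation}\label{thr}
u(A_0,A)\ge d_0(A_0,A)\ge\frac1{\sqrt s}.
\end{equation}
For every $s\ge2$, the infimum of $d_0(A_0,A)$ over such pairs of order $n=s(s-1)$ equals $1/\sqrt s$.
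\end{theorem}

In particular $c_n\ge1/\sqrt n$. Together with Proposition~\ref{semi}, the theorem also has the following consequence.

\begin{corollary}\label{cor}
Let $A$ be sufficiently close to $A_0$, have different GK numbers, and have $s$ distinct eigenvalues. Then $A_0$ has a Schur basis $U_0$ such that $\|U-U_0\|\ge1/\sqrt s$ for all Schur bases $U$ of $A$.
\end{corollary}

In \cite[Theorem 1.6]{MNO} a factorization of $A_0$ is fixed, and suitable perturbations are shown to stay an unspecified distance away from it. Corollary~\ref{cor} applies to every small perturbation that changes the GK numbers, with an explicit constant and with $U_0$ depending on $A$.

\subsubsection{Derogatory and Nonderogatory Matrices}

The first part of Question~\ref{q} has a negative answer, and the constant of Gohberg and Rodman is governed by a classical covering problem. Let $\rho(N)$ be the least $\delta$ for which some $N$ lines through the origin of $\C^2$ come within gap $\delta$ of every such line. This is the optimal covering radius of $N$ points on the sphere of diameter one, in the chordal metric.

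\begin{theorem}[Exact Asymptotics]\label{main3}
Let $n\ge676$ and $n'=n-\lfloor13\sqrt n\rfloor$. Then
$$\rho(n)\le g_n\le\rho(n'),\qquad \rho(n)\le u_n\le\arcsin\rho(n').$$
Consequently,
$$\lim_{n\to\infty}\sqrt n\,g_n=\lim_{n\to\infty}\sqrt n\,u_n=\Bigl(\frac{2\pi}{\sqrt{27}}\Bigr)^{1/2}=1.0996\ldots,$$
and $1\le\sqrt n\,c_n\le1.1$ for all sufficiently large $n$.
\end{theorem}

Two limitations should be noted. We determine $c_n$ only up to the factor $1.1$. Also, both matrices vary in our extremal families, so we do not claim that Corollary~\ref{cor} is sharp when $A_0$ is fixed and $A\to A_0$.

The lower bounds combine two earlier ideas. One is the description of $M_j$ by cyclic subspaces, as in Matsaev and Olshevsky \cite{MO}. The other is the use of the maximum principle at a maximum point of a polynomial, from Ortega-Moreno's proof \cite{OM} of Ball's complex plank theorem \cite{Ball}; see also \cite{GKP}. Most of the work is in the upper bounds, where invariant subspaces of all dimensions have to be approximated simultaneously.

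\subsubsection{Organization of the Paper}

Section 2 collects auxiliary facts. Section 3 constructs the derogatory matrices used in both extremal families, and Section 4 deals with coverings of the sphere. Theorems~\ref{main1} and~\ref{main2} are proved in Section 5, and Theorem~\ref{main3} in Section 6. The dependencies are as follows.

\begin{center}
\begin{tabular}{lcl}
Lemma~\ref{cyclic} & $\longrightarrow$ & Theorem~\ref{main1}\\
Lemmas~\ref{cyclic}, \ref{schur}, Proposition~\ref{zeros} & $\longrightarrow$ & Theorem~\ref{main2}, the bound\\
Lemmas~\ref{model}, \ref{windows} & $\longrightarrow$ & Theorem~\ref{main2}, sharpness\\
Lemmas~\ref{schur}, \ref{model}, \ref{family}, Proposition~\ref{kershner} & $\longrightarrow$ & Theorem~\ref{main3}
\end{tabular}
\end{center}

\section{Auxiliary Results}

We use the standard properties of the gap \cite{GLR86}. It is the largest distance from a unit vector of either subspace to the other subspace. It is preserved by passing to orthogonal complements, and $\theta(\M,\N)<1$ forces $\dim\M=\dim\N$. The subspaces of $\C^n$ form a compact metric space. Convergence in it amounts to convergence of suitably chosen bases, or of Pl\"ucker coordinates up to a common factor.

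The first lemma is classical (compare \cite{MO}).

\begin{lemma}\label{cyclic}
Let $A\in\C^{n\times n}$ and $1\le j\le n$.
\begin{itemize}
\item[(i)] For some $x_1,\dots,x_j$, the vectors $A^lx_i$ with $i\le j$ and $0\le l<m_i(A)$ are linearly independent.
\item[(ii)] Any $j$ vectors lie in an $A$-invariant subspace of dimension at most $M_j(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $x_i$ be the sum, over all eigenvalues, of the top vectors of the $i$th longest Jordan chains.

For (ii), let $B$ be the restriction of $A$ to the invariant subspace $\M$ generated by the given vectors. Their images span $\M/(B-\lambda I)\M$, so $B$ has at most $j$ blocks at $\lambda$. The number of its blocks of size at least $h$ is $\dim\bigl(\ker(B-\lambda I)\cap\mathrm{Im}(B-\lambda I)^{h-1}\bigr)$, which is at most the same number for $A$. Hence $m_i(B,\lambda)\le m_i(A,\lambda)$ and $\dim\M\le M_j(A)$.
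\end{proof}

\begin{lemma}\label{schur}
We have $d_0(A_0,A)\le u(A_0,A)$.
\end{lemma}

\begin{proof}
Every $\M\in\Inv A_0$ is spanned by the leading columns of some Schur basis $U_0$ of $A_0$. If $U$ is a Schur basis of $A$, then $\N=UU_0^*\M$ is $A$-invariant. The unitary $UU_0^*$ and its inverse move unit vectors by at most $\|U-U_0\|$. So $\theta(\M,\N)\le\|U-U_0\|$.
\end{proof}

The next fact is \cite[Theorem 1.2 and Remark 1.11]{GKP}, and it goes back to \cite{OM}.

\begin{proposition}\label{zeros}
Let $F$ be a nonzero homogeneous polynomial of degree $s$ on $\C^n$, and let $w$ maximize $|F|$ on the unit sphere. Then $\|w-y\|\ge1/\sqrt s$ for every zero $y$ of $F$.
\end{proposition}

We also need a matrix in which exactly one minor on the first $k$ rows vanishes, for each $k<n$. For $G\in\C^{n\times n}$ and a set $S$ of $k$ column indices, let $\Delta(S)$ be the minor on the columns $S$ and the rows $1,\dots,k$, with $\Delta(\emptyset)=1$. For $0<k<n$, let $\Delta'(S)$ be the minor on the same columns and the rows $1,\dots,k-1,k+1$.

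\begin{lemma}\label{minors}
Let $S_1,\dots,S_{n-1}\subset\{1,\dots,n\}$ satisfy $|S_k|=k$ and $S_k\not\subset S_{k+1}$. There is an invertible $G$ such that $\Delta(S)=0$ exactly when $S$ is one of the $S_k$, and $\Delta'(S_k)\ne0$ for all $k$.
\end{lemma}

\begin{proof}
We choose the rows one at a time. Suppose that the first $k-1$ rows satisfy all the conditions involving only them. For $|S|=k$, the minor $\Delta(S)$ is a linear form in row $k$. Its coefficients are $\pm\Delta(S\setminus\{i\})$ for $i\in S$ and zero for $i\notin S$. This form is nonzero: for $k=1$ its coefficient is $1$, and for $k\ge2$ at most one of these $k$ minors vanishes. For the same reason, if $k\ge2$, then $\Delta'(S_{k-1})$ is a nonzero form in row $k$ supported in $S_{k-1}$.

Let $k<n$. The form $\Delta(S_k)$ has support exactly $S_k$, since $S_{k-1}\not\subset S_k$ when $k\ge2$. So none of the other forms is proportional to it, and we can choose row $k$ in its kernel and outside all the other kernels. For $k=n$ we choose the row outside all the kernels.
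\end{proof}

\section{A Family of Derogatory Matrices}

Put $\F_k=\spn(e_1,\dots,e_k)$. For $2\le s\le n$, let $\mathbb W_s$ be the set of subspaces $\M$ such that
$$\F_a\subset\M\subset\F_{a+s}\quad\text{for some }0\le a\le n-s.$$
We show that $\mathbb W_s$ is a limit of invariant subspace lattices. For $t>0$ let
$$\mathcal E_t=\bigl\{(t^kq(k))_{k=1}^n:\ q\text{ is a polynomial of degree less than }s\bigr\}.$$
Such a polynomial is determined by $s$ values, so $\C^n=\F_{n-s}\oplus\mathcal E_t$. Let $H_{s,t}$ be the matrix that vanishes on $\mathcal E_t$ and acts on $\F_{n-s}$ as the upper triangular Jordan block with eigenvalue $1$. It is derogatory, and
\begin{equation}\label{MH}
M_{s-1}(H_{s,t})=n-1.
\end{equation}

\begin{lemma}\label{model}
As $t\to0$, the following statements hold.
\begin{itemize}
\item[(i)] $\Inv H_{s,t}$ tends to $\mathbb W_s$ in the Hausdorff metric.
\item[(ii)] If $U_*$ is a limit point of Schur bases of $H_{2,t}$, then the first $k$ columns of $U_*$ span $\F_k$ for all $k$, with at most one exception.
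\end{itemize}
\end{lemma}

\begin{proof}
An invariant subspace is the sum of its intersections with the root subspaces. So $\Inv H_{s,t}$ consists of all subspaces between $\F_a$ and $\F_a+\mathcal E_t$, for $0\le a\le n-s$.

For $1\le i\le s$ take the vector of $\mathcal E_t$ given by $q(k)=\prod_{l=1}^{i-1}(k-a-l)$. Replace its first $a$ entries by zeros and divide by entry $a+i$. The resulting vector $y_i(t)$ lies in $\F_a+\mathcal E_t$ and tends to $e_{a+i}$. The isomorphism $\F_{a+s}\to\F_a+\mathcal E_t$ that fixes $\F_a$ and sends $e_{a+i}$ to $y_i(t)$ thus tends to the identity on $\F_{a+s}$. This proves (i).

In a maximal chain of $H_{2,t}$-invariant subspaces, the member of dimension $k$ is one of
$$\F_k,\qquad \F_{k-1}+\spn\bigl((t^iq_t(i))_{i=1}^n\bigr),\qquad \F_{k-2}+\mathcal E_t,$$
where the polynomial $q_t\ne0$ is the same for the whole chain. After normalizing and passing to a subsequence, $q_t\to q_*\neq0$. The $k$th member then tends to $\F_k$ unless $q_*(k)=0$. Since $\deg q_*\le1$, this proves (ii).
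\end{proof}

\section{Gaps between Lines and Coverings of the Sphere}

We identify $\zeta\in\C$ with the line spanned by $(\zeta,1)^\top$. The gap between two such lines is
$$\frac{|\zeta-\zeta'|}{\sqrt{(1+|\zeta|^2)(1+|\zeta'|^2)}},$$
the chordal distance on the Riemann sphere of diameter one. A finite set $Z\subset\C$ is a \textit{$\delta$-net} if every line is within gap $\delta$ of a point of $Z$. By rotating an optimal configuration we obtain a $\rho(N)$-net of exactly $N$ complex numbers.

\begin{proposition}\label{kershner}
We have $\rho(N)\ge N^{-1/2}$, and $N\rho(N)^2\to2\pi/\sqrt{27}$ as $N\to\infty$.
\end{proposition}

The inequality holds because a cap of chordal radius $\delta$ occupies the fraction $\delta^2$ of the sphere. The limit is the spherical form of Kershner's theorem \cite{Ker}. That theorem says that the least number of discs of radius $\delta$ covering a plane Jordan measurable domain of area $\mu$ is asymptotic to $2\mu/(\sqrt{27}\,\delta^2)$. One applies it to small, nearly flat pieces of the sphere, whose total area is $\pi$.

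The next lemma produces a net from the pairwise sums of a much smaller set.

\begin{lemma}\label{sums}
For every even $L\ge2$ there is a set $X$ of $L$ nonzero real numbers such that $X+\mathrm iX$ is a $(\pi/L)$-net.
\end{lemma}

\begin{proof}
Divide $(-\pi/2,\pi/2)$ into $L$ equal intervals, and let $X$ consist of the tangents of their midpoints. The gap between two points is at most the length of any path joining them in the metric $|d\zeta|/(1+|\zeta|^2)$. Moving the real part from $x$ to a suitable $x'\in X$ takes a path of length at most $|\arctan x-\arctan x'|\le\pi/(2L)$. The same holds for the imaginary part. The point at infinity is covered by continuity.
\end{proof}

\section{Different GK Numbers and the Sharp Threshold}

We start with the two lower bounds.

\begin{proof}[Proof of Theorem~\ref{main1}]
Put $\delta=d_0(A_0,A)$, $m_i=m_i(A)$ and $M=M_j(A)$. We may assume $\delta<1$. By Lemma~\ref{cyclic}(i), the $n\times M$ matrix with columns $A^lx_i$, where $i\le j$ and $0\le l<m_i$, has an $M\times M$ minor $\Phi(x_1,\dots,x_j)$ that is not identically zero. It is homogeneous of degree $m_i$ in $x_i$. Fix unit vectors $x_1,\dots,x_j$ maximizing $|\Phi|$, and let $\mu>0$ be the maximum. Then
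\begin{equation}\label{hom}
|\Phi(v_1,\dots,v_j)|\le\mu\prod_i\|v_i\|^{m_i}\quad\text{for all }v_1,\dots,v_j.
\end{equation}

By Lemma~\ref{cyclic}(ii), the $x_i$ lie in some $\M\in\Inv A_0$ with $\dim\M\le M_j(A_0)$. Choose $\N\in\Inv A$ with $\theta(\M,\N)\le\delta$, so that $\dim\N=\dim\M$. It suffices to show that $b=M-\dim\N$ is at most $M\delta^2$, and we may assume $b>0$.

Put $y_i=P_\N x_i$ and $z_i=x_i-y_i$. Then $\|z_i\|\le\delta$. Consider the polynomial
$$\varphi(\zeta)=\Phi(y_1+\zeta z_1,\dots,y_j+\zeta z_j).$$
The columns of the underlying matrix are $A^ly_i+\zeta A^lz_i$, and $A^ly_i\in\N$. By multilinearity, the coefficient of $\zeta^h$ is a sum of minors of matrices having $M-h$ columns in $\N$. It vanishes for $h<b$, so $\zeta^{-b}\varphi(\zeta)$ is a polynomial.

On the circle $|\zeta|=r>1$ we have $\|y_i+\zeta z_i\|^2\le1+(r^2-1)\delta^2$. The maximum principle and \eqref{hom} give
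$$\mu=|\varphi(1)|\le r^{-b}\mu\bigl(1+(r^2-1)\delta^2\bigr)^{M/2}.$$
Hence $b\log r^2\le M(r^2-1)\delta^2$. Letting $r\to1$ gives $b\le M\delta^2$.
\end{proof}

\begin{proof}[Proof of the bound \eqref{thr}]
The first inequality is Lemma~\ref{schur}. For the second, we assume $d_0(A_0,A)<1/\sqrt s$ and prove that $M_j(A_0)\ge M_j(A)$.

Fix a Jordan basis of $A$. At each eigenvalue select the $j$ longest chains, or all of them if there are fewer. They span an invariant subspace $\mathcal Z$ of dimension $M_j(A)$. The projector $P$ onto $\mathcal Z$ along the remaining chains commutes with $A$. For $\lambda\in\sigma(A)$, let $Q_\lambda$ be a $j\times n$ matrix of rank $j$ whose rows include the coordinate functionals of the top vectors of the selected chains at $\lambda$.

Consider the nonzero polynomial $\Psi(W)=\prod_\lambda\det(Q_\lambda W)$ on $n\times j$ matrices. It satisfies $\Psi(WR)=(\det R)^s\Psi(W)$. Let $W=[w_1,\dots,w_j]$ maximize $|\Psi|$ among matrices with orthonormal columns. By the QR factorization, the maximum is positive and
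\begin{equation}\label{col}
|\Psi([x,w_2,\dots,w_j])|\le\|x\|^s\,|\Psi(W)|\quad\text{for all }x.
\end{equation}
Choose $\M\in\Inv A_0$ containing $\mathrm{Im}\,W$ with $\dim\M\le M_j(A_0)$, and then $\N\in\Inv A$ with $\theta(\M,\N)<1/\sqrt s$.

Suppose that some $Q_\lambda P_\N W$ is singular. Multiplying $W$ on the right by a unitary matrix changes neither $|\Psi(W)|$ nor $\mathrm{Im}\,W$, so we may assume $Q_\lambda P_\N w_1=0$. Then $P_\N w_1$ is a zero of the polynomial in \eqref{col}. Proposition~\ref{zeros} gives $\|w_1-P_\N w_1\|\ge1/\sqrt s$, contrary to the choice of $\N$.

Thus $Q_\lambda\N=\C^j$ for every $\lambda$. The space $(A-\lambda I)\mathcal Z$ is spanned by all the selected Jordan vectors except the top vectors at $\lambda$. Therefore
$$P\N+(A-\lambda I)\mathcal Z=\mathcal Z\quad\text{for all }\lambda\in\sigma(A).$$
So the operator induced by $A$ on $\mathcal Z/P\N$ has no eigenvalue, which means $P\N=\mathcal Z$. We conclude that $M_j(A)\le\dim\N=\dim\M\le M_j(A_0)$.
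\end{proof}

We turn to sharpness. Example~\ref{ex} settles $s=2$, so let $s\ge3$ and $n=s(s-1)$. Split $\C^n$ into the subspaces
$$\mathcal V_\nu=\spn(e_\nu,e_{\nu+s},\dots,e_{\nu+(s-2)s}),\qquad\nu=1,\dots,s.$$
Let $J$ be the upper triangular nilpotent Jordan block of order $s-1$. For $t>0$, let $B_t$ act on $\mathcal V_\nu$, in the basis above, as
$$J+t\,\diag(1,\dots,\nu-1,\nu+1,\dots,s).$$
Then $B_t$ is diagonalizable, with $s$ eigenvalues $t,2t,\dots,st$ of multiplicity $s-1$ each. Hence $M_{s-1}(B_t)=n$. Since $J$ has only one invariant subspace of each dimension, compactness gives the following fact.
\begin{itemize}
\item[$(*)$] As $t\to0$, every $h$-dimensional $B_t$-invariant subspace of $\mathcal V_\nu$ tends to the span of the first $h$ basis vectors of $\mathcal V_\nu$.
\end{itemize}

The family also has a symmetry. Let $\Pi e_k=e_{n+1-k}$. The matrix $\Pi B_t^*\Pi$ has the same form as $B_t$, up to the labeling of the eigenvalues and their order on the diagonals, neither of which matters below. The map $\M\mapsto\Pi\M^\perp$ preserves gaps, sends $\F_k$ to $\F_{n-k}$, and sends $\Inv B_t$ onto $\Inv(\Pi B_t^*\Pi)$. We refer to this as \textit{duality}.

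Call a subspace \textit{attainable} if its distance to $\Inv B_t$ tends to zero as $t\to0$. The attainable subspaces form a closed set.

\begin{lemma}\label{windows}
Every $\M\in\mathbb W_s$ is attainable, except possibly for lines in $\F_s$ and hyperplanes containing $\F_{n-s}$.
\end{lemma}

\begin{proof}
Let $\F_a\subset\M\subset\F_{a+s}$, and put $l=\dim\M-a$ and $c=s-l$. The excluded cases are $(a,l)=(0,1)$ and $(a,c)=(n-s,1)$. In all other cases
\begin{equation}\label{cases}
c\le\min(s-2,\,n-s-a)\qquad\text{or}\qquad l\le\min(s-2,\,a).
\end{equation}
This is clear if $l\le1$ or $c\le1$. Otherwise $l,c\le s-2$, and the failure of both conditions would give $s=l+c>n-s$, whereas $n\ge2s$. Duality exchanges the two conditions in \eqref{cases}, so we assume the first.

Let $a_\nu=\dim(\F_a\cap\mathcal V_\nu)$, and let $f_\nu$ be the one vector among $e_{a+1},\dots,e_{a+s}$ that lies in $\mathcal V_\nu$. We have $a_\nu+1\le s-1$ for all $\nu$. Moreover, $a_\nu+2\le s-1$ for exactly $\min(s,n-s-a)$ indices $\nu$. Choose a set $K$ of $c$ such indices and two distinct indices $\alpha,\beta\notin K$. Put
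$$K_\alpha=K\cup\{\beta\},\qquad K_\beta=\{1,\dots,s\}\setminus\{\beta\},\qquad\mathcal Y_\gamma=\F_a+\spn(f_\nu:\nu\in K_\gamma)$$
for $\gamma=\alpha,\beta$. Then $\gamma\notin K_\gamma$, $\mathcal Y_\alpha+\mathcal Y_\beta=\F_{a+s}$, and $\dim(\mathcal Y_\alpha\cap\mathcal Y_\beta)=a+c$.

For $\gamma=\alpha,\beta$ and $\nu\in K_\gamma$, reserve the eigenvector of $B_t$ in $\mathcal V_\nu$ with eigenvalue $\gamma t$. This reserves two eigenvectors in $\mathcal V_\nu$ if $\nu\in K$ and one otherwise. So we can choose $a_\nu$ further eigenvectors in each $\mathcal V_\nu$. Let $\mathcal Z_t$ be the span of all the further eigenvectors, and let $\mathcal Y_{\gamma,t}$ be obtained from $\mathcal Z_t$ by adding those reserved for $\gamma$. By $(*)$,
$$\mathcal Z_t\to\F_a,\qquad\mathcal Y_{\gamma,t}\to\mathcal Y_\gamma.$$
Every subspace between $\mathcal Z_t$ and $\mathcal Y_{\gamma,t}$ is invariant, because $B_t$ acts on the quotient as a scalar.

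The subspace $\M$ has codimension $c$ in $\F_{a+s}$. So the condition $\M+(\mathcal Y_\alpha\cap\mathcal Y_\beta)=\F_{a+s}$ holds for a dense set of subspaces with the given $a$ and $l$, and by closedness we may assume it. We claim that
$$\M=(\M\cap\mathcal Y_\alpha)+(\M\cap\mathcal Y_\beta).$$
Indeed, write $x\in\M$ as $y_\alpha+y_\beta$ with $y_\gamma\in\mathcal Y_\gamma$, and write $y_\alpha=x'+z$ with $x'\in\M$ and $z\in\mathcal Y_\alpha\cap\mathcal Y_\beta$. Then $x'\in\M\cap\mathcal Y_\alpha$ and $x-x'\in\M\cap\mathcal Y_\beta$.

Hence $\M$ has a basis modulo $\F_a$ in which each vector lies in $\mathcal Y_\alpha$ or in $\mathcal Y_\beta$. Project each vector orthogonally onto the corresponding $\mathcal Y_{\gamma,t}$. The projections and $\mathcal Z_t$ span a $B_t$-invariant subspace that tends to $\M$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main2}]
By $(*)$, the eigenspace of $B_t$ for $\gamma t$ tends to the hyperplane $x_\gamma=0$ of $\F_s$. So every line in this hyperplane is attainable. A unit vector $x\in\F_s$ has a coordinate with $|x_\gamma|\le1/\sqrt s$, and the gap between the lines spanned by $x$ and $x-x_\gamma e_\gamma$ is $|x_\gamma|$. Thus every line in $\F_s$ is within $1/\sqrt s$ of an attainable subspace. By duality, so is every hyperplane containing $\F_{n-s}$.

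Together with Lemma~\ref{windows}, Lemma~\ref{model}(i) and the compactness of $\mathbb W_s$, this gives
$$\limsup_{t\to0}d_0(H_{s,t},B_t)\le1/\sqrt s.$$
By \eqref{MH}, $M_{s-1}(H_{s,t})<M_{s-1}(B_t)$, so these pairs satisfy the hypothesis of the theorem.
\end{proof}

\section{Derogatory Matrices and Failure of Dimension-Free Separation}

Fix $n\ge676$. Let $L$ be the least even integer with $L\ge\pi\sqrt n$, and put
$$p=2L,\qquad p_1=n-2p,\qquad p_2=p_3=p,\qquad\delta=\rho(p_1).$$
Then $2p<4\pi\sqrt n+8\le13\sqrt n$. Hence $4p\le n$ and $\delta\le\rho(n')$. Also $\pi/L\le\delta$ by Proposition~\ref{kershner}. For $1\le k\le n-1$ and $\zeta\in\C$, write
$$\mathcal L_k(\zeta)=\F_{k-1}+\spn(\zeta e_k+e_{k+1}).$$
The $k$-dimensional members of $\mathbb W_2$ are $\F_k$ and the $\mathcal L_k(\zeta)$. In the gap metric they form a copy of the sphere of Section 4.

We need a single basis of $\C^n$ whose subsets span a net in each of these $n-1$ spheres. We use $p_1$ of its vectors for the first and the last sphere. Two groups of $p$ vectors serve the remaining spheres in alternation, by means of Lemma~\ref{sums}.

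\begin{lemma}\label{family}
There are matrices $A_t$, $t>0$, with $n$ distinct eigenvalues, and $\delta$-nets $\Gamma_1,\dots,\Gamma_{n-1}$, such that the following statements hold as $t\to0$.
\begin{itemize}
\item[(i)] The distance from an $A_t$-invariant subspace to $\mathbb W_2$ tends to zero uniformly.
\item[(ii)] For every $k$ and every $\zeta\in\Gamma_k$, the chain
$$\F_1\subset\dots\subset\F_{k-1}\subset\mathcal L_k(\zeta)\subset\F_{k+1}\subset\dots\subset\F_n$$
is the limit of a chain of $A_t$-invariant subspaces.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: special types.} A \textit{type} is a triple of integers $\mathbf a=(a_1,a_2,a_3)$ with $0\le a_\nu\le p_\nu$. For $1\le k\le n-1$, define the \textit{special} type $\mathbf a_k$ by $a_1=k-a_2-a_3$ and
$$(a_2,a_3)=\begin{cases}
(0,0),&k=1,\\
(2,0)\text{ or }(0,2),&2\le k\le2p,\\
(p-2,p)\text{ or }(p,p-2),&2p<k\le n-2,\\
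(p,p),&k=n-1,
\end{cases}$$
taking the first alternative for even $k$ and the second for odd $k$. These are types because $4p\le n$. In passing from $\mathbf a_k$ to $\mathbf a_{k+1}$, some entry decreases. It is $a_1$ for $k=1,2p,n-2$, and it is $a_2$ or $a_3$ otherwise.

Label the columns of an $n\times n$ matrix, in lexicographic order, by the pairs $(\nu,h)$ with $1\le h\le p_\nu$. Put $S(\mathbf a)=\{(\nu,h):h\le a_\nu\}$. The sets $S_k=S(\mathbf a_k)$ satisfy the hypothesis of Lemma~\ref{minors}. Let $G$ be the resulting matrix, with columns $x_{\nu,h}$.

\textit{Step 2: the eigenvectors.} Let $Z_1$ be a $\delta$-net of $p_1$ complex numbers. Let $Z_2=Z_3=X\cup\mathrm iX$, with $X$ from Lemma~\ref{sums}. Then $|Z_\nu|=p_\nu$. Since Vandermonde matrices with distinct nodes are invertible, the vectors
$$v_{\nu,w}(t)=\sum_{h=1}^{p_\nu}(tw)^{h-1}x_{\nu,h},\qquad\nu=1,2,3,\quad w\in Z_\nu,$$
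form a basis of $\C^n$. Put $D_t=\diag(t,t^2,\dots,t^n)$. Let $A_t$ be a matrix with distinct eigenvalues and eigenvectors $RD_tv_{\nu,w}(t)$. Here $R$ is an invertible upper bidiagonal matrix, independent of $t$, to be chosen in Step 4.

For a triple $Y=(Y_1,Y_2,Y_3)$ of subsets $Y_\nu\subset Z_\nu$, let $\N_Y(t)$ be the span of all $v_{\nu,w}(t)$ with $w\in Y_\nu$. The invariant subspaces of $A_t$ are exactly the finitely many spaces $RD_t\N_Y(t)$. The type of $Y$ is $(|Y_1|,|Y_2|,|Y_3|)$.

\textit{Step 3: the limits.} Let $Y$ have type $\mathbf a$, with $k=a_1+a_2+a_3$ and $0<k<n$. Denote by $\Sigma(Y_\nu)$ the sum of the elements of $Y_\nu$. Raising the highest exponent in a Vandermonde determinant by one multiplies it by the sum of the nodes. Hence, up to a nonzero scalar, $\bigwedge_{w\in Y_\nu}v_{\nu,w}(t)$ equals
$$x_{\nu,1}\wedge\dots\wedge x_{\nu,a_\nu}+t\,\Sigma(Y_\nu)\,x_{\nu,1}\wedge\dots\wedge x_{\nu,a_\nu-1}\wedge x_{\nu,a_\nu+1}+O(t^2).$$
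The linear term is absent if $a_\nu=0$ or $a_\nu=p_\nu$. Multiplying the three expansions, we obtain Pl\"ucker coordinates of $\N_Y(t)$ that stay bounded as $t\to0$. Those on the rows $1,\dots,k$ and on the rows $1,\dots,k-1,k+1$ are
$$\Delta(S(\mathbf a))+t\sum_\nu\kappa_\nu\Sigma(Y_\nu)+O(t^2)\qquad\text{and}\qquad\Delta'(S(\mathbf a))+O(t).$$
The sum is over the $\nu$ with $0<a_\nu<p_\nu$, and $\kappa_\nu$ is the value of $\Delta$ on $S(\mathbf a)$ with $(\nu,a_\nu)$ replaced by $(\nu,a_\nu+1)$.

Up to a common factor, $D_t$ multiplies these two coordinates by $1$ and by $t$, and every other coordinate by $t^2$ or a higher power. If $\mathbf a\ne\mathbf a_k$, then $\Delta(S(\mathbf a))\ne0$, and so $D_t\N_Y(t)\to\F_k$. If $\mathbf a=\mathbf a_k$, then $\Delta(S_k)=0$ and $\Delta'(S_k)\ne0$, and so
\begin{equation}\label{limit}
D_t\N_Y(t)\to\mathcal L_k(\zeta_Y),\qquad\zeta_Y=\frac1{\Delta'(S_k)}\sum_\nu\kappa_\nu\Sigma(Y_\nu).
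\end{equation}
In this case every $\kappa_\nu$ in the sum is nonzero, by Lemma~\ref{minors}. Since $R$ preserves each $\F_k$, statement (i) follows.

\textit{Step 4: the nets.} Put $\Gamma_1=\Gamma_{n-1}=Z_1$, and $\Gamma_k=X+\mathrm iX$ for the other $k$. For $k=1$ or $k=n-1$, the set $Y_1$ in \eqref{limit} is an arbitrary singleton or the complement of one. For the other $k$, one of $Y_2,Y_3$ is an arbitrary pair or the complement of one. Vary this set and keep the other two fixed. In each case we see that the numbers $\zeta_Y$ include the image of $\Gamma_k$ under an invertible affine map $\psi_k$ of $\C$.

For an upper bidiagonal $R=(r_{il})$ we have
$$R\,\mathcal L_k(\zeta)=\mathcal L_k\Bigl(\frac{r_{kk}\zeta+r_{k,k+1}}{r_{k+1,k+1}}\Bigr).$$
Start with $r_{11}=1$, and choose $r_{k+1,k+1}\ne0$ and $r_{k,k+1}$ successively so that this affine map is $\psi_k^{-1}$. Then for every $\zeta\in\Gamma_k$ there is a triple $Y$ of type $\mathbf a_k$ with $RD_t\N_Y(t)\to\mathcal L_k(\zeta)$.

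\textit{Step 5: the chains.} By Step 3, it remains to include this $Y$ in a maximal chain of triples that has no other member of special type. It suffices to find such a chain of types, since each unit step can be realized by removing or adding an element.

Call a type \textit{neutral} if $|a_2-a_3|\le1$ and $0<a_2+a_3<2p$. No special type is neutral. From a neutral type we can descend to $(0,0,0)$ through neutral types: lower $a_1$ to zero, and then repeatedly lower the larger of $a_2,a_3$. Similarly we can ascend to $(p_1,p,p)$: raise $a_1$ to $p_1$, and then repeatedly raise the smaller of $a_2,a_3$. Finally, the list in Step 1 shows that each special type has an immediate predecessor that is neutral or $(0,0,0)$, and an immediate successor that is neutral or $(p_1,p,p)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
The lower bounds come from counting eigenvectors. A derogatory $A_0$ has a two-dimensional subspace $\mathcal E$ in which every line is invariant. A nonderogatory $A$ has at most $n$ invariant lines. Project these lines orthogonally onto $\mathcal E$, replacing a line orthogonal to $\mathcal E$ by any line of $\mathcal E$. This does not increase their gaps to the lines of $\mathcal E$. Hence $d_0(A_0,A)\ge\rho(n)$. So $g_n\ge\rho(n)$, and $u_n\ge\rho(n)$ by Lemma~\ref{schur}.

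For the upper bounds, take the derogatory matrix $H_{2,t}$ and the nonderogatory matrix $A_t$. Lemmas~\ref{model}(i) and~\ref{family} give
$$\lim_{t\to0}d_0(A_t,H_{2,t})=0,\qquad\limsup_{t\to0}d_0(H_{2,t},A_t)\le\delta.$$
Therefore $g_n\le\delta\le\rho(n')$.

Now suppose that Schur bases of $H_{2,t}$ converge to $U_*$ along a sequence $t\to0$. By Lemma~\ref{model}(ii), there is a $k<n$ such that the first $i$ columns of $U_*$ span $\F_i$ for all $i\ne k$. The first $k$ columns span some $\M$ between $\F_{k-1}$ and $\F_{k+1}$. Choose $\zeta\in\Gamma_k$ with $\theta(\M,\mathcal L_k(\zeta))\le\delta$. A rotation in $\spn(e_k,e_{k+1})$ through an angle of at most $\arcsin\delta$ gives a unitary $V$ such that
$$V\M=\mathcal L_k(\zeta),\qquad V\F_i=\F_i\quad(i\ne k),\qquad\|V-I\|\le\arcsin\delta.$$
The leading columns of $VU_*$ span the chain in Lemma~\ref{family}(ii). Project the $i$th column onto the $i$th member of the approximating $A_t$-invariant chain and apply the Gram-Schmidt process. This produces Schur bases of $A_t$ that tend to $VU_*$. By compactness of the unitary group,
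$$\limsup_{t\to0}u(H_{2,t},A_t)\le\arcsin\delta,$$
and so $u_n\le\arcsin\rho(n')$.

The two limits follow from Proposition~\ref{kershner}, since $n'/n\to1$. Finally, if the GK numbers of two matrices differ, then \eqref{thr} applies to them in one of the two orders. Hence $1/\sqrt n\le c_n\le g_n$, which completes the proof.
\end{proof}

In conclusion, a change of the GK numbers forces the invariant subspaces and the Schur bases of $n\times n$ matrices apart by at least $1/\sqrt n$, and this order cannot be improved.

\end{document}
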